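# Worst-Case Last-Iterate Rates of a Tseng-Type Algorithm for Split Variational Inclusion and Fixed Point Problems: Polynomial, Logarithmic, or None

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for common solution problems alternate Tseng's step with averaged nonexpansive steps. We study one of them, the self-adaptive method of Haghi, Safari and Fallahi. We bound the worst-case residual of its $N$th iterate over all consistent monotone problems in real Hilbert spaces whose forward operator is $L$-Lipschitz. Let $\lambda_0$ be the initial step-size, $\mu\in(0,1)$ the parameter of the step-size rule, and $\sigma=\lambda_0L$. If $\sigma\le\mu$, the step-size stays constant, and the worst-case residual has exact order $N^{-1/4}$ for affine forward operators. For general ones it lies between constant multiples of $(\log N)^{-\gamma-\gamma_0}$ and $(\log N)^{-\gamma}$, where $\gamma=\log_2(1/\sigma)$ and $\gamma_0$ depends only on the relaxation parameters. Logarithmic bounds of the same form hold for Tseng's original method with its projection step and a constant step-size. If $\sigma>\mu$, the worst-case residual does not tend to zero, even for linear forward operators of rank one.

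**AMS Subject Classification:** 65K15, 47H05, 47H09, 47J25.

**Keywords and Phrases:** Split variational inclusion, Tseng's method, Self-adaptive step-size, Last iterate, Convergence rate.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We consider the problem of finding a point of

$$\Upsilon=\{a\in\mathcal H:\ 0\in(\mathcal G_1+\mathcal B)a,\quad \mathcal Sa=a,\quad 0\in\mathcal G_2(\mathcal Aa)\}.\tag{1}$$

Here $\mathcal G_1,\mathcal G_2$ are maximal monotone, $\mathcal B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, $\mathcal S:\mathcal H\to\mathcal H$ is nonexpansive, $\mathcal A\ne0$ is bounded and linear, and $\Upsilon\neq\emptyset$. We call such a problem *admissible*.

The basic method for the first inclusion is due to Tseng [15]. With $\mathcal J_\lambda^{\mathcal G}=(\mathcal I+\lambda\mathcal G)^{-1}$, it reads

$$b_j=\mathcal J^{\mathcal G_1}_{\lambda}(a_j-\lambda\mathcal Ba_j),\qquad a_{j+1}=P_X\big(b_j+\lambda(\mathcal Ba_j-\mathcal Bb_j)\big),\tag{2}$$

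where $0<\lambda<1/L$ and $X$ is a closed convex set containing a zero of $\mathcal G_1+\mathcal B$. Nadezhkina and Takahashi [12] combined an extragradient step with a general nonexpansive mapping. Yang and Liu [17] and Cholamjiak *et al.* [5] avoided the knowledge of $L$ by using a nonincreasing self-adaptive step-size.

Haghi, Safari and Fallahi [9] combined these ingredients to solve Problem (1). They obtained weak convergence, and a linear rate when $\mathcal B$ is strongly monotone. In that case the first inclusion has a single solution, so the other two constraints are redundant. This leaves the question of how fast the method is when they matter.

The known results suggest a polynomial answer. Monteiro and Svaiter [11] bounded the smallest residual among $N$ iterates of Tseng-type methods by $O(N^{-1/2})$. The same bound holds for the *last* iterate of the extragradient method [4, 8] and of the Krasnosel'skii–Mann iteration [6]. Rates for cyclic compositions of firmly nonexpansive mappings appear in [1]. Last-iterate rates for adaptive or accelerated methods, applied to a single problem, are given in [13, 18].

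We show that the combined method behaves very differently. Put $\sigma=\lambda_0L$ and $\gamma=\log_2(1/\sigma)$. Up to constant factors, the worst-case residual of the $N$th iterate, divided by $\operatorname{dist}(a_0,\Upsilon)$, is as follows.

| | $\mathcal B$ affine | $\mathcal B$ general |
|---|---|---|
| $\sigma\le\mu$ | $N^{-1/4}$ | between $(\log N)^{-\gamma-\gamma_0}$ and $(\log N)^{-\gamma}$ |
| $\sigma>\mu$ | bounded away from $0$ | bounded away from $0$ |

The constant $\gamma_0$ does not depend on $\sigma$. The worst case is taken over all dimensions, and the problem may depend on $N$.

The logarithmic lower bound holds with $\mathcal G_1=\mathcal G_2=0$ and a linear $\mathcal S$. Thus the extragradient method and the Krasnosel'skii–Mann iteration each have last-iterate rate $O(N^{-1/2})$, while their alternation has no polynomial rate. To our knowledge, neither a uniform last-iterate rate for this alternation nor an obstruction to a polynomial one was known.

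Some of our tools come from earlier work. Viewing Tseng's step as an inexact resolvent is due to Solodov and Svaiter [14]. The upper bound $N^{-1/4}$ is an elementary argument in the spirit of [1]. The failure of cocoercivity for the extragradient operator, which our construction exploits, was observed in [8]. The last construction uses a curve on the sphere with slowly decreasing radius, a device borrowed from counterexamples to strong convergence [3, 7, 10].

Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds, the lower bounds and their consequences. Section 4 concludes.

## 2 Preliminaries

A set $M\subset\mathcal H\times\mathcal H$ is *monotone* if $\langle x-y,x'-y'\rangle\ge0$ for all $(x,x'),(y,y')\in M$.

**Lemma 2.1** ([2]). *Every monotone set is contained in the graph of a maximal monotone operator. If $\mathcal G$ is maximal monotone, then:*

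1. *$\mathcal J^{\mathcal G}_\lambda$ and $\mathcal I-\mathcal J^{\mathcal G}_\lambda$ are everywhere defined and firmly nonexpansive;*
2. *$\|a-\mathcal J_\lambda^{\mathcal G}a\|$ is nondecreasing in $\lambda>0$;*
3. *$\mathcal G+\mathcal B$ is maximal monotone for every monotone Lipschitz $\mathcal B:\mathcal H\to\mathcal H$.*

**Theorem 2.2** (Kirszbraun–Valentine [16]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

For $\eta\in(0,1)$ we put

$$\kappa=\frac{\eta}{1-\eta},\qquad \mathcal V=\eta\mathcal I+(1-\eta)\mathcal S,\qquad Q(x,x')=\|x\|^2-\|x'\|^2-\kappa\|x-x'\|^2 .$$

**Lemma 2.3.** *If $\mathcal S$ is nonexpansive, then $Q(x-y,\mathcal Vx-\mathcal Vy)\ge0$. Conversely, suppose that $Q(x-y,x'-y')\ge0$ for all $(x,x'),(y,y')$ in a set $M\subset\mathcal H\times\mathcal H$. Then there is a nonexpansive $\mathcal S$ with $\mathcal Vx=x'$ for all $(x,x')\in M$. If $M$ is a linear subspace, $\mathcal S$ can be chosen linear.*

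**Proof.** Use the identity $Q(x,\eta x+(1-\eta)s)=(1-\eta)(\|x\|^2-\|s\|^2)$ and Theorem 2.2. In the linear case, extend $\mathcal S$ by continuity, and then by zero on the orthogonal complement of its domain. $\square$

For $0<g\le1/2$, let $Z_g\subset\ell^2(\mathbb Z)$ be the space of real sequences

$$y(n)=\int_{-g}^g\hat y(s)e^{ins}\,ds,\qquad \hat y\in L^2(-g,g).$$

The shift $(\Sigma y)(n)=y(n+1)$ is an isometry of $Z_g$ onto itself. Parseval's identity and the Cauchy–Schwarz inequality give

$$\|\Sigma y-y\|\le g\|y\|,\qquad y(0)^2\le g\|y\|^2\qquad(y\in Z_g).\tag{3}$$

We also use the even function

$$\varphi(r)=\frac{r-\sin r}{r^3}=\frac14\int_{-1}^1(1-|s|)^2e^{irs}\,ds .$$

It is positive, $\varphi(0)=1/6$, and $r^2\varphi(r)\to1$ as $|r|\to\infty$. Hence there is an absolute constant $c_0\in(0,1/6]$ with

$$\varphi(r)\ge c_0e^{-|r|/4}.\tag{4}$$

The sequence $\varphi_g(n)=\sqrt g\,\varphi(gn)$ lies in $Z_g$, and $\|\varphi_g\|^2=\pi/20<1$ by Parseval's identity.

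## 3 Main Results

**Algorithm 3.1** ([9]).

**Initialization:** Fix $a_0\in\mathcal H$, $\lambda_0,\lambda'>0$, $\alpha,\theta\in(0,1]$ and $\eta,\mu\in(0,1)$.

**Step 1.** Set $f_j=a_j-\alpha\|\mathcal A\|^{-2}\mathcal A^*(\mathcal I-\mathcal J_{\lambda'}^{\mathcal G_2})\mathcal Aa_j$.

**Step 2.** Set

$$b_j=\mathcal J^{\mathcal G_1}_{\lambda_j}(f_j-\lambda_j\mathcal Bf_j),\qquad t_j=(1-\theta)f_j+\theta b_j+\theta\lambda_j(\mathcal Bf_j-\mathcal Bb_j),\qquad a_{j+1}=\mathcal Vt_j .$$

**Step 3.** Set $\lambda_{j+1}=\lambda_j$ if $\mathcal Bf_j=\mathcal Bb_j$, and otherwise

$$\lambda_{j+1}=\min\Big\{\lambda_j,\ \frac{\mu\|f_j-b_j\|}{\|\mathcal Bf_j-\mathcal Bb_j\|}\Big\}.$$

We do not need the restriction on $\theta$ made in [9]. We exclude $\eta=1$, for which $\mathcal S$ is never used.

Put $\Pi=\|\mathcal A\|^{-1}(\mathcal I-\mathcal J^{\mathcal G_2}_{\lambda'})\mathcal A$. The *residual*

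$$\mathcal R(a)=\|a-\mathcal J^{\mathcal G_1}_{\lambda_0}(a-\lambda_0\mathcal Ba)\|+\|a-\mathcal Sa\|+\|\Pi a\|$$

vanishes exactly on $\Upsilon$. For fixed $L$ and fixed parameters, define

$$\mathcal W_N=\sup\frac{\mathcal R(a_N)}{\operatorname{dist}(a_0,\Upsilon)},$$

where the supremum is over all $\mathcal H$, all admissible problems and all $a_0\notin\Upsilon$. Let $\mathcal W_N^{\rm aff}$ be the same supremum restricted to affine $\mathcal B$.

Multiplying $\mathcal G_1$ and $\mathcal B$ by $\lambda_0$ and dividing the step-sizes by $\lambda_0$ changes neither the iterates nor the residual. In all proofs we therefore take

$$\lambda_0=1,\qquad L=\sigma .$$

If $\sigma\le\mu$, Step 3 then gives $\lambda_j=1$ for all $j$. The letters $c,C$ denote positive constants that depend only on $\alpha,\theta,\eta,\mu,\sigma$ and may change from line to line.

We begin with the upper bounds. A *cycle* is a tuple $(a,f,d,e,t,a^+)$ such that

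$$f=a-\alpha\|\mathcal A\|^{-1}\mathcal A^*\Pi a,\qquad d-e\in(\mathcal G_1+\mathcal B)(f-d),\qquad t=f-\theta(d-e),\qquad a^+=\mathcal Vt .$$

Its *defect* is

$$z=\big(\sqrt\alpha\,\Pi a,\ \sqrt\theta\,d,\ \sqrt\kappa\,(t-a^+)\big)\in\mathcal H^3 .$$

A cycle is *exact* if $e=0$. Every $a$ starts an exact cycle, obtained by taking $d=f-\mathcal J_1^{\mathcal G_1+\mathcal B}f$. If $a\in\Upsilon$, this cycle has $a^+=a$ and $z=0$.

**Lemma 3.2.** *Let $\Delta$ denote the difference between corresponding entries of two cycles. Then*

$$\|\Delta a^+\|^2\le\|\Delta a\|^2-\|\Delta z\|^2+\theta\|\Delta e\|^2 .\tag{5}$$

*Moreover, every cycle with $\|e\|\le\|d\|$ satisfies*

$$\|f-a\|+\|t-a\|+\|a^+-a\|\le C\|z\|.\tag{6}$$

**Proof.** By firm nonexpansiveness, $\langle\Delta a-\Delta f,\Delta a\rangle\ge\alpha\|\Delta(\Pi a)\|^2$. Also $\|\Delta a-\Delta f\|\le\alpha\|\Delta(\Pi a)\|$. Since $\alpha\le1$, it follows that

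$$\|\Delta f\|^2\le\|\Delta a\|^2-\alpha\|\Delta(\Pi a)\|^2 .$$

Put $v=d-e$. Monotonicity gives $\langle\Delta v,\Delta f\rangle\ge\langle\Delta v,\Delta d\rangle$. Since $\theta\le1$,

$$\|\Delta t\|^2\le\|\Delta f\|^2-2\theta\langle\Delta v,\Delta d\rangle+\theta\|\Delta v\|^2=\|\Delta f\|^2-\theta\|\Delta d\|^2+\theta\|\Delta e\|^2 .$$

Finally, Lemma 2.3 gives $\|\Delta a^+\|^2\le\|\Delta t\|^2-\kappa\|\Delta(t-a^+)\|^2$. Adding the three inequalities proves (5). The bound (6) follows from $\|f-a\|\le\alpha\|\Pi a\|$ and $\|t-f\|\le2\theta\|d\|$. $\square$

**Theorem 3.3.** *Let $\sigma=\lambda_0L\le\mu$ and $\gamma=\log_2(1/\sigma)$. For all $N\ge4$,*

$$\mathcal W_N^{\rm aff}\le CN^{-1/4},\qquad \mathcal W_N\le C(\log_2N)^{-\gamma}.$$

**Proof.** *Step 1. Basic estimates.* Iteration $j$ is a cycle with $d_j=f_j-b_j$ and $e_j=\mathcal Bf_j-\mathcal Bb_j$. We have $\|e_j\|\le\sigma\|d_j\|$, so its defect satisfies $\theta\|e_j\|^2\le\sigma^2\|z_j\|^2$. Fix $\xi\in\Upsilon$ and put $R=\|a_0-\xi\|$. By (5),

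$$(1-\sigma^2)\|z_j\|^2\le\|a_j-\xi\|^2-\|a_{j+1}-\xi\|^2,\qquad\text{hence}\qquad \sum_{j\ge0}\|z_j\|^2\le CR^2.\tag{7}$$

The first two terms of $\mathcal R$ are $3$-Lipschitz functions. The first equals $\|d_j\|$ at $f_j$, and the second equals $\|t_j-a_{j+1}\|/(1-\eta)$ at $t_j$. So (6) gives

$$\mathcal R(a_j)\le C\|z_j\|.\tag{8}$$

*Step 2. Affine $\mathcal B$.* In this case $\|e_{j+1}-e_j\|\le\sigma\|d_{j+1}-d_j\|$. Applying (5) to consecutive iterations shows that $\|a_{j+1}-a_j\|$ is nonincreasing. By (6) and (7), $\|a_{N+1}-a_N\|\le CRN^{-1/2}$. Using (7) again,

$$(1-\sigma^2)\|z_N\|^2\le2R\|a_{N+1}-a_N\|\le CR^2N^{-1/2}.$$

Together with (8), this proves the first bound.

*Step 3. Comparison of two time scales.* Now let $\mathcal B$ be general, and put

$$E_m=\Big(\sum_{j=N-m+1}^N\|z_j\|^2\Big)^{1/2}.$$

We claim that

$$E_m\le\Big[\sigma+C\Big(\frac{m^2}{n-m}\Big)^{1/4}\Big]E_n\qquad(1\le m<n\le N).\tag{9}$$

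Choose $i$ with $N-n<i\le N-m$ and $\|z_i\|\le E_n/\sqrt{n-m}$. Starting from $\hat a_i=a_i$, run exact cycles, obtaining points $\hat a_j$ and defects $\hat z_j$ for $j\ge i$. Apply (5) to the true and the exact cycle at time $j$, and sum over $j$. This gives

$$\sum_{j=i}^l\|z_j-\hat z_j\|^2\le\sigma^2\sum_{j=i}^l\|z_j\|^2\qquad(l\ge i).\tag{10}$$

In particular, $\|\hat z_i\|\le2\|z_i\|$ and $\sum_{j=i}^N\|\hat z_j\|^2\le4E_n^2$. Next apply (5) to consecutive exact cycles and use (6):

$$\sum_{j\ge i}\|\hat z_{j+1}-\hat z_j\|^2\le\|\hat a_{i+1}-\hat a_i\|^2\le C\|z_i\|^2 .$$

For $i\le l\le N$, the Cauchy–Schwarz inequality now yields

$$\|\hat z_l\|^2=\|\hat z_i\|^2+\sum_{j=i}^{l-1}\langle\hat z_{j+1}-\hat z_j,\hat z_{j+1}+\hat z_j\rangle\le4\|z_i\|^2+C\|z_i\|E_n\le\frac{CE_n^2}{\sqrt{n-m}} .$$

By (10) and the triangle inequality, $E_m\le\sigma E_n+\sqrt m\,\max_{i\le l\le N}\|\hat z_l\|$. This proves (9).

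*Step 4. Iteration over the scales.* Let $m_0=1$ and $m_{k+1}=2^{k+1}m_k^2$. Then

$$\log_2m_k=2^{k+1}-k-2,\qquad m_{k+1}-m_k\ge2^km_k^2 .$$

For $K=\lfloor\log_2\log_2N\rfloor-1$ we have $m_K\le N$. By (9) and (7),

$$\|z_N\|=E_1\le\sigma^K\prod_{k\ge0}\big(1+C\sigma^{-1}2^{-k/4}\big)\,E_{m_K}\le CR(\log_2N)^{-\gamma}.$$

The second bound follows from (8). $\square$

The lower bound uses the same doubly exponential scales. The idea is as follows. A pulse in $Z_g$ travels along a half-line at a relative energy cost of order $g^2$ per step. When it reaches the end, it releases its energy in about $1/g$ steps. A nonlinear Tseng step can pass a fixed fraction of this energy to a pulse of length $1/\sqrt g$. After about $\log_2\log_2N$ transfers, the pulse has bounded length.

The next lemma constructs the pulses. Put $D=4+8\kappa$. Fix numbers $\Gamma\ge1$, $0<\varepsilon\le1$, $0<g\le1/(2D)$ and an integer $K\ge0$, and set

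$$g_k=g^{2^k},\qquad \rho_k=1+g_k^2\quad(k<K),\qquad\rho_K=1-Dg_K^2 .$$

To a sequence $y\in Z_{g_k}$ at level $k\in\{0,\dots,K\}$ we attach

$$y^+=\rho_k\Sigma y,\qquad x=(y(n))_{n\ge0},\qquad h=\varepsilon y(0),\qquad w=\begin{cases}\Gamma g_ky,&k<K,\\ y,&k=K.\end{cases}$$

The quantities attached in the same way to $y^+$ are denoted by $x^+,h^+,w^+$. Subscripts on $y$ are inherited by $x,h,w$.

**Lemma 3.4.** (a) *For every $y\in Z_{g_k}$,*

$$\|y^+-y\|\le2g_k\|y\|,\qquad(h^+-h)^2\le4g_k^3\|y\|^2,\tag{11}$$

$$Q(x,x^+)\ge y(0)^2-(3+4\kappa)g_k^2\|y\|^2 .\tag{12}$$

*If $k=K$, then also*

$$Q(w,w^+)\ge(4+4\kappa)g_K^2\|y\|^2.\tag{13}$$

(b) *Let $Ng_K^2\le1$ and $\Lambda=\Gamma/(\varepsilon c_0)$. There are $y_{k,j}\in Z_{g_k}$, for $0\le k\le K$ and $0\le j\le N$, such that $y_{k,j+1}=y_{k,j}^+$ for $j<N$, and*

$$\|w_{k,j}\|\le h_{k+1,j}\quad(k<K),\qquad h_{0,N}=\frac{\varepsilon\sqrt g}6,\qquad\sum_{k=0}^K\|y_{k,0}\|\le2e^{2D}\Lambda^K.\tag{14}$$

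**Proof.** (a) Since $|\rho_k-1|\le g_k$, the bounds (11) follow from (3). We have $\|x^+\|^2=\rho_k^2(\|x\|^2-y(0)^2)$ and $\rho_k^2\le1+3g_k^2$. Together with $\|x^+-x\|\le2g_k\|y\|$, this gives (12). For (13), use $1-\rho_K^2\ge Dg_K^2$ and (11).

(b) Put $y_{k,j}=\Lambda^k(\rho_k\Sigma)^{j-N}\varphi_{g_k}$, and let $n=N-j$. For $k<K$, by (4) and $g_{k+1}=g_k^2$,

$$\|w_{k,j}\|\le\Gamma g_k\Lambda^k\rho_k^{-n},\qquad h_{k+1,j}\ge\varepsilon c_0\,g_k\Lambda^{k+1}\rho_{k+1}^{-n}e^{-g_k^2n/4}.$$

The first claim in (14) follows because $\ln\rho_k-\ln\rho_{k+1}\ge g_k^2/2-g_k^4\ge g_k^2/4$. The second follows from $\varphi(0)=1/6$. The third follows from $\Lambda\ge6$, from $\rho_k\ge1$ for $k<K$, and from $\rho_K^{-N}\le e^{2Dg_K^2N}\le e^{2D}$. $\square$

**Theorem 3.5.** *Let $\sigma=\lambda_0L\le\mu$ and $\gamma=\log_2(1/\sigma)$. There is a number $\gamma_0$, depending only on $\theta$ and $\eta$, such that for all $N\ge4$,*

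$$\mathcal W^{\rm aff}_N\ge cN^{-1/4},\qquad\mathcal W_N\ge c(\log_2N)^{-\gamma-\gamma_0}.$$

*Both bounds already hold for problems with $\mathcal G_1=\mathcal G_2=0$, $\mathcal A=\mathcal I$ and linear $\mathcal S$, and with $\lambda_0\|\mathcal Ba_N\|$ in place of $\mathcal R(a_N)$.*

**Proof.** We use Lemma 3.4 with

$$\beta=\frac\sigma3,\qquad\chi=\frac1{2+\kappa},\qquad\varepsilon^2=\frac1{6+6\kappa},\qquad\Gamma^2=\frac{8+8\kappa}{\theta\beta^2\chi}.$$

Thus $\Lambda=2^{\gamma_0}/\sigma$, where $\gamma_0$ depends only on $\theta$ and $\eta$. We assume $Ng_K^2\le1$ and $g\le g_*$. The threshold $g_*\le1/(2D)$ is fixed in Step 3 and depends only on $\theta,\eta,\sigma$.

*Step 1. The operator $\mathcal B$.* Regard $\mathcal E=\ell^2(\mathbb Z;\mathbb C)$ as a real Hilbert space. For $(q,w)\in\mathbb R\times\mathcal E$, put

$$\Phi(q,w)=w\ \text{ if }q\ge\|w\|,\qquad\Phi(q,w)=iw\ \text{ if }q\le-\|w\| .$$

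This mapping is nonexpansive on each of the two cones. For points in different cones,

$$\|w-iw'\|\le\|w\|+\|w'\|\le|q-q'|.$$

By Theorem 2.2, $\Phi$ extends to a nonexpansive mapping from $\mathbb R\times\mathcal E$ to $\mathcal E$.

Let $\mathcal H=\bigoplus_{k=0}^K\big(\ell^2(\mathbb N_0)\times\mathbb R^2\times\mathcal E\big)$. For $a=(x_k,(p_k,q_k),w_k)_k$, let the $k$th block of $\mathcal Ba$ be

$$\beta\Big(0,\ (q_k,\ q_k-p_k),\ (1+i\chi)w_k-\Phi(q_{k+1},w_k)\Big),\tag{15}$$

with the last entry replaced by $0$ when $k=K$. Then $\mathcal B0=0$, and $\mathcal B$ is $3\beta$-Lipschitz. It is monotone, since for any two points

$$\beta^{-1}\langle\Delta(\mathcal Ba),\Delta a\rangle=|\Delta q_0|^2+\sum_{k<K}\Big(|\Delta q_{k+1}|^2+\|\Delta w_k\|^2-\langle\Delta\Phi(q_{k+1},w_k),\Delta w_k\rangle\Big)\ge0 .$$

For $K=0$ it is linear.

*Step 2. The Tseng step.* Put

$$\mathbf p=(2/\beta-1,\,-1),\qquad\tilde{\mathbf p}=\mathbf p-\theta(\beta,\ 2\beta-2-\beta^2),$$

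$$\omega=1-\beta+i\beta(1-\chi),\qquad\zeta_k=1-i\theta\beta\chi\omega\quad(k<K),\qquad\zeta_K=1 .$$

Note that $|\omega|\le1$. For $\mathbf y=(y_k)\in\prod_kZ_{g_k}$, define two linear mappings into $\mathcal H$:

$$a(\mathbf y)=(x_k,\ h_k\mathbf p,\ w_k)_k,\qquad t(\mathbf y)=(x_k,\ h_k\tilde{\mathbf p},\ \zeta_kw_k)_k .$$

Suppose that $\|w_k\|\le h_{k+1}$ for all $k<K$. At $a=a(\mathbf y)$, each $\Phi$ in (15) is then evaluated in the lower cone. Hence $b=a-\mathcal Ba$ has plane components $h_k(2/\beta-1+\beta,\,1)$, and its last components are $\omega w_k$ for $k<K$.

At $b$, each $\Phi$ is therefore evaluated in the upper cone. The corresponding components of $\mathcal Bb$ are $h_k(\beta,\,2\beta-2-\beta^2)$ and $i\beta\chi\omega w_k$. So, with $\mathcal G_1=\mathcal G_2=0$, the Tseng step sends $a(\mathbf y)$ to

$$a-\theta\mathcal Bb=t(\mathbf y).\tag{16}$$

*Step 3. The operator $\mathcal S$.* We show that

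$$Q\big(t(\mathbf y),a(\mathbf y^+)\big)\ge0\quad\text{for all }\mathbf y\in\textstyle\prod_kZ_{g_k}.\tag{17}$$

The left side is a sum over the levels. We fix $k$ and drop it from $y,x,h,w$.

Direct computation gives $\|\tilde{\mathbf p}-\mathbf p\|^2\le5$ and $\|\tilde{\mathbf p}\|^2\ge(2/\beta-1-\theta\beta)^2\ge\|\mathbf p\|^2-5$. Hence $Q(\tilde{\mathbf p},\mathbf p)\ge-5(1+\kappa)$. Expand $Q(h\tilde{\mathbf p},h^+\mathbf p)$ in the variables $h$ and $h^+-h$, and apply Young's inequality to the mixed term. By (11), if $g_*$ is small enough,

$$Q(h\tilde{\mathbf p},h^+\mathbf p)\ge-6(1+\kappa)h^2-C(h^+-h)^2\ge-y(0)^2-g_k^2\|y\|^2 .\tag{18}$$

For $k<K$ we have $\operatorname{Re}\zeta_k=1+\theta\beta^2\chi(1-\chi)$ and $|\zeta_k-1|\le\theta\beta\chi$. Therefore

$$Q(\zeta_kw,w)\ge\theta\beta^2\chi(2-2\chi-\kappa\chi)\|w\|^2=\theta\beta^2\chi\|w\|^2 .$$

By (11), replacing the second argument by $w^+$ changes the left side by at most $Cg\|w\|^2$. So, if $g_*$ is small enough,

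$$Q(\zeta_kw,w^+)\ge\tfrac12\theta\beta^2\chi\|w\|^2=(4+4\kappa)g_k^2\|y\|^2.\tag{19}$$

For $k=K$, the same final lower bound is (13). The lower bounds in (12), (18) and (19) add up to zero, which proves (17). By Lemma 2.3, there is a linear nonexpansive $\mathcal S$ with $\mathcal Vt(\mathbf y)=a(\mathbf y^+)$ for all $\mathbf y$.

*Step 4. The orbit.* The problem is admissible, since $0\in\Upsilon$. Take $\mathbf y_j=(y_{k,j})_k$ from Lemma 3.4(b), and start at $a_0=a(\mathbf y_0)$. By (14), (16) and Step 3, $a_j=a(\mathbf y_j)$ for all $j\le N$. Moreover, $\|a_0\|\le C\Lambda^K$ and $\|\mathcal Ba_N\|\ge2h_{0,N}$. Thus

$$\frac{\mathcal R(a_N)}{\operatorname{dist}(a_0,\Upsilon)}\ge\frac{\|\mathcal Ba_N\|}{\|a_0\|}\ge c\sqrt g\,\Lambda^{-K}.$$

The choice $K=0$, $g=g_*N^{-1/2}$ gives the first bound. The choice $g=g_*$, $K=\lceil\log_2\log_2N\rceil$ gives the second. In both cases $Ng_K^2\le1$. $\square$

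The same phenomenon occurs when the fixed point step is an orthogonal projection.

**Theorem 3.6.** *Consider Tseng's method (2) with a constant step-size, $\sigma=\lambda L<1$ and $\gamma=\log_2(1/\sigma)$. Let $R$ be the distance from $a_0$ to $X\cap(\mathcal G_1+\mathcal B)^{-1}(0)$. For all $N\ge4$,*

$$\|a_N-b_N\|\le CR(\log_2N)^{-\gamma}.$$

*Conversely, there is an absolute constant $\gamma_1$ such that for every $N\ge4$ some problem, with $X$ a closed linear subspace and $R>0$, satisfies*

$$\|a_N-b_N\|\ge cR(\log_2N)^{-\gamma-\gamma_1}.$$

**Proof.** Method (2) is Algorithm 3.1 with $\alpha=\theta=1$, $\eta=1/2$, $\mu=\sigma$, $\mathcal G_2=0$ and $\mathcal S=2P_X-\mathcal I$. So the upper bound follows from Theorem 3.3.

For the lower bound, note that $\kappa=1$, and take $\beta=\sigma/2$, $\varepsilon=1/10$ and $\Gamma^2=32/\beta^2$. Then $\Lambda=2^{\gamma_1}/\sigma$ with an absolute $\gamma_1$. Keep $\mathcal H$ and $\Phi$ from the previous proof, and replace (15) by

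$$\big(0,\ (0,\beta q_k),\ \beta_k(w_k-\Phi(q_{k+1},w_k))\big).$$

Here $\beta_k=\beta$ for $k<K$, while $\beta_K=0$ and the last entry is $0$ for $k=K$. As before, $\mathcal B$ is monotone, and it is $2\beta$-Lipschitz. Let $X$ consist of the points with $p_k=-q_k$ and $w_k$ real for all $k$.

Define linear mappings of $\mathbf y$ by their $k$th blocks, again dropping $k$ from $x,h,w$:

$$\begin{aligned}a(\mathbf y)&=\big(x,\ (h,-h),\ w\big),\\ b(\mathbf y)&=\big(x^+,\ (2h^++(1-2\beta)h,\ h),\ w^+-\beta_kw+\tfrac i2\beta_kw\big),\\ v(\mathbf y)&=\big(x-x^+,\ (2\beta h-2h^+,\ (\beta-2)h),\ w-w^++\tfrac i2\beta_kw\big).\end{aligned}$$

For $g\le g_*(\sigma)$, the three components of level $k$ contribute to $2\langle v(\mathbf y),b(\mathbf y)\rangle$ as follows.

- The first contributes $Q(x,x^+)\ge y(0)^2-7g_k^2\|y\|^2$, by (12).
- Both plane vectors have norm at most $5|h|+2|h^+-h|$. By (11), the second component therefore contributes at least $-100h^2-16(h^+-h)^2\ge-y(0)^2-g_k^2\|y\|^2$.
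- For $k<K$, the third contributes $2\langle w-w^+,w^+-\beta w\rangle+\frac12\beta^2\|w\|^2$. By (11), this is at least $\frac14\beta^2\|w\|^2=8g_k^2\|y\|^2$. For $k=K$ it contributes at least $8g_K^2\|y\|^2$, by (13).

The sum is nonnegative. So the pairs $(b(\mathbf y),v(\mathbf y))$ form a monotone linear subspace. Let $\mathcal G_1$ be a maximal monotone extension of it. Then $0$ is a solution lying in $X$.

Now let $\mathbf y=\mathbf y_j$ be as in Lemma 3.4(b), and assume also that $4g\le\beta$. For $k<K$, the last entry of $b(\mathbf y)$ has norm at most $\|w\|$. By (14), $\Phi$ is evaluated in the lower cone at $a=a(\mathbf y)$ and in the upper cone at $b=b(\mathbf y)$. Hence

$$\mathcal Ba=\big(0,\ (0,-\beta h),\ \beta_k(1-i)w\big),\qquad\mathcal Bb=\big(0,\ (0,\beta h),\ 0\big).$$

It follows that $a-\mathcal Ba=b+v(\mathbf y)$, so $b=\mathcal J_1^{\mathcal G_1}(a-\mathcal Ba)$. It also follows that $P_X(b+\mathcal Ba-\mathcal Bb)=a(\mathbf y^+)$.

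Therefore, starting from $a_0=a(\mathbf y_0)$, we have $a_j=a(\mathbf y_j)$ for $j\le N$. Finally, $\|a_N-b_N\|\ge2h_{0,N}$ and $\|a_0\|\le C\Lambda^K$. Take $g=g_*$ and $K=\lceil\log_2\log_2N\rceil$. $\square$

We turn to the case in which Step 3 of the algorithm can change the step-size.

**Theorem 3.7.** *Let $\sigma=\lambda_0L>\mu$. There is $c>0$ such that $\mathcal W_N\ge\mathcal W^{\rm aff}_N\ge c$ for all $N\ge1$. The bound already holds for problems with $\mathcal G_2=0$, $\mathcal A=\mathcal I$ and a linear self-adjoint $\mathcal B$ of rank one.*

**Proof.** Let $\mathcal H=L^2(\mathbb R)\times\mathbb R$ and $\mathcal B(x,w)=(0,\sigma w)$. Subscripts $\mathrm I$ and $\mathrm{II}$ denote the two components of a vector. We prescribe an orbit and then construct $\mathcal G_1$ and $\mathcal S$ to fit it. Their actions will nearly cancel, and the slow decrease of the step-size will gradually undo the cancellation.

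*Step 1. A curve and two skew fields.* Let $u(s)\in L^2(\mathbb R)$ be the function $r\mapsto(4/\pi)^{1/4}e^{-2(r-s)^2}$. Then

$$\langle u(s),u(s')\rangle=\psi(s-s'),\qquad\psi(r)=e^{-r^2}.$$

Dots denote derivatives. Write $\ell=e^s$ and $\ell'=e^{s'}$, and define

$$p(s)=\ell^2\sum_{n=0}^2e^{n^2/4}\Big[\dot u\big(s+\tfrac n2\big)+n\,u\big(s+\tfrac n2\big)\Big],\qquad m(s)=\ell^3\dot u(s)-\ell p(s).$$

The identity $e^{n^2/4}[\dot\psi(r+n/2)+n\psi(r+n/2)]=e^{-nr}\dot\psi(r)$ gives

$$\begin{aligned}\langle p(s),u(s')\rangle&=(\ell^2+\ell\ell'+\ell'^2)\,\dot\psi(s-s'),\\ \langle m(s),u(s')\rangle&=-(\ell^2\ell'+\ell\ell'^2)\,\dot\psi(s-s').\end{aligned}\tag{20}$$

Both expressions are antisymmetric in $(s,s')$. In particular $p(s)\perp u(s)$. Also $p(0)\ne0$ by (20), and $\|p(s)\|=\ell^2\|p(0)\|$ by translation invariance.

*Step 2. The prescribed orbit.* Fix $s_\circ\le0$ with $1-e^{s_\circ+1}>\mu/\sigma$. Let $\bar\lambda\in[1,2]$ be a parameter, to be chosen in Step 4. All constants below are independent of $\bar\lambda$. Put

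$$s^+=s+\ell^3,\qquad\lambda(s)=\bar\lambda-\ell,\qquad\rho(s)=e^{-6\sqrt\ell},\qquad a(s)=(\rho u,0).$$

For $s\le s_\circ$ we have $\lambda(s)>\lambda(s^+)\ge1-e^{s_\circ+1}>\mu/\sigma$. For such $s$, define $d(s)\in\mathcal H$ by

$$d_{\rm I}=\frac{\lambda\rho}\theta\big(p+\ell^{7/2}u\big),\qquad d_{\rm II}=\|d_{\rm I}\|\Big(\frac{\sigma^2\lambda(s^+)^2}{\mu^2}-1\Big)^{-1/2}.$$

The second component is chosen so that

$$\frac{\mu\|d(s)\|}{\|\mathcal Bd(s)\|}=\lambda(s^+).\tag{21}$$

Finally, put

$$b=a-d,\qquad t=a-\theta(d-\lambda\mathcal Bd),\qquad r(s)=t(s)-a(s^+).$$

Let $\mathcal O_n$ denote any $C^1$ function $F$ on $(-\infty,s_\circ]$ with $\|F\|+\|\dot F\|\le C\ell^n$. Orders add under multiplication. We have $u=\mathcal O_0$, $p=\mathcal O_2$, $m=\mathcal O_3$ and $\rho=1+\mathcal O_{1/2}$. Since

$$\|d_{\rm I}\|=\theta^{-1}\lambda\rho\,\ell^2\big(\|p(0)\|^2+\ell^3\big)^{1/2},$$

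we also have $d=\mathcal O_2$.

The first three derivatives of $\rho u$ are bounded on $(-\infty,1]$. Taylor's formula with integral remainder therefore gives

$$a_{\rm I}(s^+)-a_{\rm I}(s)=\rho\big(m+\ell p-3\ell^{7/2}u\big)+\mathcal O_6 .$$

Consequently $d/\lambda$, $b-a$, $t-a$ and $r$ are all $\mathcal O_2$, and

$$\begin{aligned}\theta d_{\rm I}/\lambda&=\rho p+\ell^{7/2}u+\mathcal O_4,\\ r_{\rm I}&=-\rho(m+\bar\lambda p)+(3-\bar\lambda)\ell^{7/2}u+\mathcal O_4.\end{aligned}\tag{22}$$

*Step 3. Construction of $\mathcal G_1$ and $\mathcal S$.* We treat two cases together.

- To compare two points of the curve, let $s'<s\le s_\circ$, $\Delta F=F(s)-F(s')$ and $\delta=\min\{1,s-s'\}$.
- To compare a point with the origin, let $\Delta F=F(s)$ and $\delta=1$.

In both cases, $F=\mathcal O_n$ with $n\ge0$ implies $\|\Delta F\|\le C\ell^n\delta$. The antisymmetry in (20) gives

$$\langle\Delta(\rho p),\Delta(\rho u)\rangle=\langle\Delta(\rho m),\Delta(\rho u)\rangle=0 .$$

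Next, $\langle\Delta(\ell^{7/2}u),\Delta u\rangle$ equals $(\ell^{7/2}+\ell'^{7/2})(1-\psi(s-s'))$ in the first case and $\ell^{7/2}$ in the second. So it is at least $\frac12\ell^{7/2}\delta^2$. Replacing $\Delta u$ by $\Delta(\rho u)$ changes it by at most $C\ell^4\delta^2$.

Combining these facts with (22), $a_{\rm II}=0$ and $3-\bar\lambda\ge1$, we obtain

$$\theta\langle\Delta(d/\lambda),\Delta b\rangle\ge\big(\tfrac12\ell^{7/2}-C\ell^4\big)\delta^2,$$

$$Q(\Delta t,\Delta t-\Delta r)=2\langle\Delta r,\Delta t\rangle-(1+\kappa)\|\Delta r\|^2\ge\big(\ell^{7/2}-C\ell^4\big)\delta^2 .$$

Choose $s_*\le s_\circ$, independently of $\bar\lambda$, so that both right sides are nonnegative for $s\le s_*$. Lemmas 2.1 and 2.3 then provide a maximal monotone $\mathcal G_1$ and a nonexpansive $\mathcal S$ with

$$0\in\mathcal G_1(0),\qquad\mathcal S0=0,\qquad\frac{d(s)}{\lambda(s)}\in\mathcal G_1(b(s)),\qquad\mathcal Vt(s)=a(s^+)\qquad(s\le s_*).\tag{23}$$

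*Step 4. The algorithm follows the orbit.* The mapping $s\mapsto s^+$ is an increasing bijection of $\mathbb R$. So there are $s_0<\dots<s_N=s_*$ with $s_{j+1}=s_j^+$. Choose $\bar\lambda=1+e^{s_0}$, so that $\lambda(s_0)=1=\lambda_0$, and start at $a_0=a(s_0)$. Then $0\in\Upsilon$ and $\|a_0\|\le1$.

Suppose that $a_j=a(s_j)$ and $\lambda_j=\lambda(s_j)$. Since $f_j=a_j$ and $\mathcal Ba_j=0$, (23) gives $b_j=b(s_j)$, $t_j=t(s_j)$ and $a_{j+1}=a(s_j^+)$. By (21), $\lambda_{j+1}=\lambda(s_j^+)$. By induction, $a_N=a(s_*)$ and $b_N=b(s_*)$.

Since $\lambda_N\le1$, Lemma 2.1 yields

$$\mathcal R(a_N)\ge\|a_N-\mathcal J_1^{\mathcal G_1}a_N\|\ge\|d(s_*)\|\ge\frac\mu\sigma\,\rho(s_*)e^{2s_*}\|p(0)\| .$$

The right side is positive and independent of $N$. $\square$

The problem in Theorem 3.7 depends on $N$, so the theorem does not conflict with convergence on each fixed problem. The failure of polynomial rates in Theorem 3.5 can be seen on a single problem.

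**Corollary 3.8.** *Let $\lambda_0L\le\mu$. There are an admissible problem, with $\mathcal G_1=\mathcal G_2=0$ and linear $\mathcal S$, and a starting point such that*

$$\limsup_{N\to\infty}N^\nu\|\mathcal Ba_N\|=\infty\qquad\text{for every }\nu>0.$$

**Proof.** For $n\ge1$, take the problem giving the second bound of Theorem 3.5 for $N_n=2^{2^n}$. Replacing $\mathcal B$ by $r\mathcal B(\cdot/r)$ and $a_0$ by $ra_0$ for a suitable $r>0$, we may assume that $\|a_0\|=1/n$. The Hilbert direct sum of these problems is admissible. The step-size is constant, so the algorithm acts on each summand separately. Hence

$$\|\mathcal Ba_{N_n}\|\ge c\,n^{-1}(\log_2N_n)^{-\gamma-\gamma_0}.\qquad\square$$

**Example 3.9.** Take the parameters of the numerical example in [9]: $\lambda_0=1$, $\mu=0.9$, $\theta=0.6$, $\eta=0.1$ and $\alpha=1/4$.

For $L=1/2$ we have $\gamma=1$. Every admissible problem satisfies $\mathcal R(a_N)\le C\operatorname{dist}(a_0,\Upsilon)/\log N$ for $N\ge4$, and $1/\log N$ cannot be replaced by any negative power of $N$.

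For $L=0.95$ and affine $\mathcal B$, the constant step-size $1$ gives the rate $N^{-1/4}$, by Theorem 3.3 applied with $\mu=0.95$. On the same class of problems, the self-adaptive rule with $\mu=0.9$ has no uniform rate, by Theorem 3.7.

## 4 Conclusion

Without strong monotonicity, the worst-case residual of the last iterate of Algorithm 3.1 has three regimes. For $\lambda_0L\le\mu$ it has order $N^{-1/4}$ when $\mathcal B$ is affine, and it lies between two negative powers of $\log N$ in general. For $\lambda_0L>\mu$ it does not tend to zero.

This affects how the method should be stopped. When $\lambda_0L\le\mu$, (7) and (8) show that the relative residual falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations. By Theorem 3.5, it can exceed $\epsilon$ again at a time exponential in a power of $1/\epsilon$. A polynomial guarantee is recovered by monitoring the residual and returning the best iterate.

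We have determined the logarithmic exponent only up to an additive constant, and its exact value remains open. Our lower bounds also do not address a fixed finite dimension, or the case of (2) in which $X$ contains the domain of $\mathcal G_1$.
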